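# Tight Search–Regret Tradeoffs for Optimistic Refreshes in Behavior Foundation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online task inference with behavior foundation models (BFMs) has regret $\widetilde O(d\sqrt n)$ over $n$ episodes in dimension $d$ if the agent searches the successor features in every episode. Randomized selection needs no search and has regret $\widetilde O(d^{3/2}\sqrt n)$. The recent method ESOR-BFM searches $\widetilde O(d)$ times, but its guarantee is still the randomized one. We determine the minimax regret for every search budget $Q\ge1$, up to logarithmic factors, when $n$ is large and initial states may depend on past interaction. If a search returns only its maximizer, the optimal rate requires $\widetilde\Theta(n)$ searches. If it returns all successor features at a state and must precede the episode, $\widetilde\Theta(d^2)$ searches are necessary and sufficient. If it may follow the episode, $\widetilde\Theta(d)$ are necessary and sufficient. With ESOR-BFM's budget, the three minimax rates are $d^{3/2}\sqrt n$, $d^{5/4}\sqrt n$ and $d\sqrt n$.

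## 1 Introduction

A BFM provides a policy $\pi_z$ for each linear reward with weight $z\in\mathbb R^d$, along with the successor features (SFs) of that policy (Barreto et al., 2017; Touati & Ollivier, 2021). In online task inference, the agent must learn the weight of the target reward while acting. OpTI-BFM (Rupf et al., 2026) maximizes an upper confidence bound (UCB) over the SFs at every initial state and has regret $\widetilde O(d\sqrt n)$.

ESOR-BFM (Anonymous, 2027) performs this search only after the Gram matrix has grown substantially. It then recenters an ensemble at the result and reuses it in later episodes. Its analysis shows that recentering preserves the $\widetilde O(d^{3/2}\sqrt n)$ bound of ensemble sampling, but does not show that the searches help. Indeed, a search at one state need not reveal anything about the policies available at the next. This raises a question: *How much regret can a given number of searches remove, and when should they be made?*

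We answer this question for initial states that may depend on the past, as they do in deployment without resets. Our contributions are as follows:

- We determine the minimax regret as a function of the budget for three kinds of search (Section 4.2).
- We give an algorithm, Multiscale Optimistic Refreshes (MOR), with regret $\widetilde O(d\sqrt n)$ and at most $d$ searches in expectation, for any $n$ (Section 4.1). The earlier methods that we know to attain this rate in this setting may search in all $n$ episodes.
- We show that no way of reusing $O(n/d)$ UCB maximizers improves on $d^{3/2}\sqrt n$ by more than logarithmic factors. This applies to episodic ESOR-BFM with any recentering rule.

## 2 Related Work

**Optimistic and Randomized Exploration.** The two endpoint rates come from linear bandits (Abbasi-Yadkori et al., 2011; Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). The refresh rule of ESOR-BFM is that of Hwang & Oh (2026). Luo & Bayati (2025) obtain $\widetilde O(d\sqrt n)$ by switching from sampling to UCB when a geometric test requires it, without a budget on such rounds. For a *fixed* action set, Gopalan (2027) obtains $O(d\sqrt n)$ by sampling alone, so no search is needed when the initial state is fixed. Our lower bounds show that this fails for adaptive initial states.

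**Learning from Few Queries.** The closest algorithm to ours is Feel-Good Thompson sampling (Zhang, 2022), which favors parameters with high optimal value and needs the optimal value function of every round. We subsample that term with importance weights, as in label-efficient prediction (Cesa-Bianchi et al., 2005). The usual error of such subsampling scales as $n/\sqrt Q$. We avoid it by exploiting convexity through Gaussian smoothing at several scales. Smoothed relative entropy and successive smoothing were used by Lugosi & Neu (2022) to bound generalization error for smooth losses. Our trigger is a form of online leverage score sampling (Cohen et al., 2016).

**Lower Bounds.** Hamidi & Bayati (2020) and Zhang (2022) give hard instances for particular forms of Thompson sampling. Our bounds apply to all learners with a given budget. They combine a Gaussian prior (Rusmevichientong & Tsitsiklis, 2010) with the classical fact that a ball can hide a long spike from an optimization oracle (see Brieden et al., 2001).

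## 3 Preliminaries

**Notations.** Let $\mathbb B^d$ be the Euclidean unit ball, $\|x\|_V^2=x^\top Vx$, and $L=\log(3n)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $L$, and $c,C$ are positive universal constants. We write $\mathrm{Ent}$ for Shannon entropy. All maps are assumed measurable.

**Behavior Foundation Models.** For state features $\phi$ and horizon $H$, the SFs of $\pi_z$ are $\psi(s,z)=\mathbb E[\sum_{t<H}\gamma^t\phi(s_t)\mid s_0=s,\pi_z]$. In a well-trained BFM, $\pi_z$ is optimal for the reward $\phi^\top z$. Positive rescaling preserves optimal policies, so we let $z$ range over $\mathbb R^d$.

Let $\Psi_k$ be the compact set of SFs attainable from the initial state $s_{k,0}$ of episode $k$, and let $\psi_k(z)=\psi(s_{k,0},z)$. Then

$$\psi_k(z)\in\arg\max_{x\in\Psi_k}\langle x,z\rangle,\qquad h_k(z):=\langle\psi_k(z),z\rangle. \tag{1}$$

The optimal value $h_k$ is convex, and $\psi_k(z)$ is a subgradient at $z$.

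**Task Inference.** The target weight $z_r$ is unknown. In episode $k$, the learner selects $z_k$ and runs $\pi_{z_k}$. It observes $x_k=\psi_k(z_k)$, which takes one forward pass, and the return $y_k=\langle x_k,z_r\rangle+\varepsilon_k$. Its regret is

$$R_n=\mathbb E\sum_{k=1}^n\big(h_k(z_r)-\langle x_k,z_r\rangle\big).$$

We write $V_k=I+\sum_{i<k}x_ix_i^\top$ and $\hat z_k=V_k^{-1}\sum_{i<k}x_iy_i$.

**Searches.** The learner accesses states only through the BFM. Any further information about $\Psi_k$ must come from a search, and we consider three models.

- **Point search.** Before selecting $z_k$, the learner may submit one continuous score, such as a UCB, and receive a maximizer over $\Psi_k$. The environment breaks ties.
- **Scheduled search.** Before selecting $z_k$, the learner may request all of $(\Psi_k,\psi_k)$.
- **Triggered search.** At any time, the learner may request $(\Psi_i,\psi_i)$ for the current episode or an earlier one.

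We call the last two *full* searches. They correspond to scanning all task embeddings and keeping every value computed. A learner has budget $Q$ if it makes at most $Q$ searches in expectation in every environment.

Episodic OpTI-BFM makes $n$ point searches, and episodic ESOR-BFM makes $O(dL)$. The latter's greedy step needs no search, since by (1) the sampled embedding solves it.

## 4 Multiscale Optimistic Refreshes

### 4.1 Algorithm

MOR maintains a distribution $\mu_k$ over centers and perturbs a sampled center at a random scale. Given an inflation $\rho\in[1,\sqrt d]$, set

$$\beta=4\sqrt{dL},\qquad D=2\beta,\qquad J=\lceil\log_2(D/\rho)\rceil,\qquad \eta=\frac1{1500\rho J\sqrt{nL}}.$$

For $j=0,\dots,J$, the scale $\kappa_j=2^j\rho$ has probability $p_j\propto4^{-j}$.

Let $\Theta\subset\mathbb B^d$ be a $(1/n)$-net with $|\Theta|\le e^{dL}$. The surviving centers are

$$\Theta_k=\{\theta\in\Theta:\|\theta-\hat z_i\|_{V_i}\le\beta\text{ for all }i\le k\}.$$

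Let $I_{k,j}(\mu)$ be the mutual information between $\theta\sim\mu$ and a draw from $\mathcal N(\theta,\kappa_j^2V_k^{-1})$. With search indicators $B_i$ and probabilities $q_i$ specified below, define

$$F_k(\mu)=\mathrm{Ent}(\mu)+\sum_{j<J}\frac{\kappa_j^2}{4J}I_{k,j}(\mu)+\mathbb E_{\theta\sim\mu}\sum_{i<k}\left[\frac{\eta B_i}{q_i}h_i(\theta)-\frac{(y_i-\langle x_i,\theta\rangle)^2}{4}\right]. \tag{2}$$

**Algorithm 1 (MOR).** For $k=1,\dots,n$:

1. If $\Theta_k=\emptyset$, play $z=0$ without searching from now on. Otherwise, let $\mu_k$ maximize $F_k$ over distributions on $\Theta_k$.
2. Let $P_{k,j}=\mu_k*\mathcal N(0,\kappa_j^2V_k^{-1})$. Play $z_k\sim P_k:=\sum_jp_jP_{k,j}$ and observe $x_k,y_k$.
3. Using a fresh coin, set $B_k=1$ with probability
$$\frac{d^2}{\rho^4n}\quad\text{(scheduled)},\qquad\text{or}\qquad\frac d{\rho^2}\left(\frac1{2n}+\frac{\|x_k\|_{V_k^{-1}}^2}{4dL}\right)\quad\text{(triggered)},$$
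and set $B_k=0$ otherwise.
4. If $B_k=1$, search episode $k$. Compute $h_k$, and compute $q_k$, the mean of the probability in Step 3 over $z_k\sim P_k$.

The scheduled coin does not depend on the episode, so that search can be made before Step 2.

**Discussion of Multiscale Refreshes.** Each scale contributes equally to $\sum_jp_j\kappa_j^2\le(J+1)\rho^2$, so rare large perturbations are affordable. They reveal the slope of $h_k$ far from the centers. By convexity, this limits how much value can be hidden between the centers. The information terms in (2) keep each smoothed version of $\mu_k$ stable when a heavily weighted search result arrives.

### 4.2 Main Results

**Theorem 1 (Search–Regret Tradeoffs, Informal).** *Suppose that initial states may be adaptive, $n\ge8000d^6$, and $1\le Q\le n$. Up to logarithmic factors, the minimax regret with budget $Q$ is as follows.*

| Search | Minimax regret | Budget needed for $\widetilde O(d\sqrt n)$ |
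|---|---|---|
| Point | $\min\{d^{3/2}\sqrt n,\ dn/\sqrt Q\}$ | $\widetilde\Theta(n)$ |
| Scheduled | $d\sqrt n+d^{3/2}\sqrt n/Q^{1/4}$ | $\widetilde\Theta(d^2)$ |
| Triggered | $d\sqrt n+d^{3/2}\sqrt n/Q^{1/2}$ | $\widetilde\Theta(d)$ |

**Discussion of Theorem 1.** ESOR-BFM's number of refreshes is the right one for the optimal rate, provided that two things change. Keeping the whole result of each search gains a factor of $d^{1/4}$. Searching the episode that *caused* the Gram matrix to grow, instead of the next one, gains another $d^{1/4}$.

Both effects appear in the lower bound. A maximizer alone can be uninformative, because a good policy can be mixed with many equally promising decoys. A full search exposes the good policy, but only in an episode that contains it. Such episodes can be rare, and a learner that must search in advance cannot use the observed SFs to look for them.

## 5 Conclusion

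We determined how regret trades off against the number of searches, and showed that both the output and the timing of a search change the exponent. The results count searches and do not bound running time: MOR optimizes over an exponentially large net. The lower bounds rely on adaptive initial states, and we do not claim them for i.i.d. ones. The upper bounds cover both cases.

## A Regret Guarantees and Lower Bounds

### A.1 Formal Statement of Theorem 1

**Assumption 1.**

- **(A1) Well-trained BFM.** The pair $(\Psi_k,\psi_k)$ satisfies (1) and is fixed at the start of episode $k$. It may depend on $z_r$, earlier episodes, and independent randomness.
- **(A2) Linear returns.** Given the past, $(\Psi_k,\psi_k)$ and $z_k$, the noise satisfies $\mathbb E e^{t\varepsilon_k}\le e^{t^2/2}$ for all real $t$.
- **(A3) Boundedness.** $z_r\in\mathbb B^d$ and $\Psi_k\subseteq\mathbb B^d$.

With bounded features and sub-Gaussian linear rewards, the return minus its conditional mean is sub-Gaussian. Hence (A2) and (A3) hold after a rescaling that depends only on $H$, $\gamma$, and the norm and noise bounds.

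For each search model, let $R^\star(n,d,Q)$ be the infimum over learners with budget $Q$ of the worst-case regret under Assumption 1. Define

$$\Gamma_{\rm point}=\min\{\sqrt d,\sqrt{n/Q}\},\qquad\Gamma_{\rm sched}=\max\{1,(d^2/Q)^{1/4}\},\qquad\Gamma_{\rm trig}=\max\{1,\sqrt{d/Q}\}.$$

**Theorem 2 (Formal statement of Theorem 1).** *Let $d\ge2$ and $1\le Q\le n$. In each model, with the corresponding $\Gamma$:*

*(a) If $n\ge d^2$, then $R^\star\le C\,\Gamma d\sqrt n\,L^{5/2}$. For full searches, MOR with $\rho=\Gamma$ attains this bound.*

*(b) If $n\ge8000d^6$, then $R^\star\ge c\,\Gamma d\sqrt n\,L^{-1/2}$.*

For $n<d^2$, every learner has regret at most $2n\le2d\sqrt n$.

### A.2 Proof of the Upper Bound

We first state two lemmas, whose proofs are in Appendix A.4. Throughout, $k$ is an episode with $\Theta_k\ne\emptyset$. Let $\mathbb E_k$ condition on the past and on $(\Psi_k,\psi_k)$. Define

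$$\bar h_k=\mathbb E_{P_{k,0}}h_k,\qquad W_k=\mathbb E_k\|x_k\|_{V_k^{-1}}^2.$$

For a distribution $\nu$ on $\Theta_k$, let $P^\nu_{k,j}=\nu*\mathcal N(0,\kappa_j^2V_k^{-1})$ and

$$\delta_j^2=\int\Big(\sqrt{dP^\nu_{k,j}}-\sqrt{dP_{k,j}}\Big)^2,\qquad A_k(\nu)^2=\sum_{j<J}\kappa_j^2\delta_j^2.$$

Since $\delta_j^2\le2$ and $\kappa_{J-1}<D$, we have $A_k(\nu)\le2D$.

#### A.2.1 Comparison of optimal values

**Lemma 1 (Multiscale comparison).** *For every distribution $\nu$ on $\Theta_k$,*

$$\mathbb E_\nu h_k-\bar h_k\le\frac{126\sqrt{W_k}}\rho\Big(D\sqrt J\,A_k(\nu)+\sqrt d\,A_k(\nu)^2\Big).$$

The right side depends on $h_k$ only through SFs that MOR plays. It does not involve the largest uncertainty over $\Psi_k$.

#### A.2.2 Cumulative optimism

Fix $\theta^\circ\in\Theta$ with $\|\theta^\circ-z_r\|\le1/n$, so that $\|\theta^\circ-z_r\|_{V_k}\le1$. Let $\tau$ be the last $k\le n$ with $\theta^\circ\in\Theta_k$. Then $\tau\ge1$, the event $\{k\le\tau\}$ is determined before episode $k$, and $\mathbb P(\tau<n)\le1/n$ by Lemma 4.

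**Lemma 2 (Optimism on average).** *Let*

$$S_k=\sup_\nu\left\{\mathbb E_\nu h_k-\bar h_k-\frac{q_k}{4J\eta}A_k(\nu)^2\right\}.$$

*Then*

$$\mathbb E\sum_{k\le\tau}\big(h_k(z_r)-\bar h_k\big)\le1+\frac{dL+1}\eta+\mathbb E\sum_{k\le\tau}S_k.$$

#### A.2.3 Cumulative regret

*Proof of Theorem 2(a).* **Full searches.** The scheduled rule makes at most $d^2/\rho^4\le Q$ searches in expectation. By Lemma 4, the triggered rule makes at most $d/\rho^2\le Q$. Both rules use valid probabilities, since $n\ge d^2$ and $\|x_k\|_{V_k^{-1}}\le1$. Lemma 4 also gives $\mathbb E\sum_{k\le\tau}W_k\le2dL$.

Under the triggered rule,

$$q_k=\frac d{\rho^2}\left(\frac1{2n}+\frac{W_k}{4dL}\right)\ge\frac1{\rho^2}\max\left\{\sqrt{\frac{dW_k}{2nL}},\ \frac{W_k}{4L}\right\}.$$

The first bound gives $q_k/(8J\eta)\ge126\sqrt{dW_k}/\rho$. Thus half of the penalty in $S_k$ absorbs the quadratic term of Lemma 1. Maximizing what remains over $A_k$, and then using the second bound, gives

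$$S_k\le\frac{C\eta D^2J^2W_k}{\rho^2q_k}\le C\eta D^2J^2L.$$

Under the scheduled rule, $A_k\le2D$ bounds the right side of Lemma 1 by $378D\sqrt{JdW_k}\,A_k/\rho$. Hence

$$S_k\le\frac{C\eta D^2J^2dW_k}{\rho^2q_k}=\frac{C\eta D^2J^2\rho^2nW_k}d.$$

Since $J\le CL$, under either rule

$$\mathbb E\sum_{k\le\tau}S_k\le C\rho^2n\eta D^2J^2L\le C\rho d\sqrt n\,L^{5/2}.$$

The term $(dL+1)/\eta$ in Lemma 2 satisfies the same final bound.

Jensen's inequality gives $\mathbb E_kh_k(z_k)\ge\bar h_k$. For $k\le\tau$, every center is within $D+1\le2D$ of $z_r$ in the $V_k$-norm. By (1) and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E_k[h_k(z_r)-\langle x_k,z_r\rangle]&=h_k(z_r)-\mathbb E_kh_k(z_k)+\mathbb E_k\langle x_k,z_k-z_r\rangle\\&\le h_k(z_r)-\bar h_k+\sqrt{W_k\big(4D^2+(J+1)\rho^2d\big)}.\end{aligned}$$

The last terms have expected sum at most $C\rho d\sqrt n\,L$. Episodes after $\tau$ contribute at most $2$ in expectation. Lemma 2 now gives the claim.

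**Point searches.** We give one learner for each term in $\Gamma_{\rm point}$. By Lemma 4, episodes with $\|z_r-\hat z_k\|_{V_k}>\beta$ contribute at most $2$ in expectation, so we consider only the others.

The first learner never searches and draws $z_k\sim P=\mathcal N(\hat z_k,\beta^2V_k^{-1})$. The law $P'=\mathcal N(z_r,\beta^2V_k^{-1})$ satisfies $\chi^2(P'\|P)\le e-1$. Jensen, Cauchy–Schwarz and Lemma 5 give

$$h_k(z_r)\le\mathbb E_{P'}h_k\le\mathbb E_Ph_k+2\beta\sqrt{W_k}.$$

The conditional regret is therefore at most $\beta(2+\sqrt{d+1})\sqrt{W_k}$, and $R_n\le Cd^{3/2}\sqrt n\,L$.

The second learner submits the score $\langle x,\hat z_k\rangle+\beta\|x\|_{V_k^{-1}}$ with probability $Q/n$. It then plays a point $w_k$ of the radius-$\beta$ confidence ellipsoid at which the returned vector attains its score. Otherwise it plays $\hat z_k$. Let $u_k=\psi_k(w_k)$ be the SFs that it would obtain by searching. In both cases,

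$$h_k(z_r)\le\langle u_k,w_k\rangle\le\langle x_k,\hat z_k\rangle+\beta\|u_k\|_{V_k^{-1}}.$$

The regret of the episode is thus at most $\beta(\|u_k\|_{V_k^{-1}}+\|x_k\|_{V_k^{-1}})$. Since $(Q/n)\,\mathbb E\sum_k\|u_k\|^2_{V_k^{-1}}\le2dL$, we obtain $R_n\le CdnL/\sqrt Q$. ∎

### A.3 Proof of the Lower Bound

Searches are useless when $\Psi_k=\mathbb B^d$ is known, so Lemma 6 gives $R^\star\ge cd\sqrt n$. We may therefore assume $Q\le d^2$ in the scheduled model and $Q\le d$ in the triggered model.

Let $m=d-1$ and $b=\sqrt{2\log(820n^2)}$. We may also assume $\sqrt m\ge32b$, since otherwise $\Gamma\le\sqrt d\le C\sqrt L$. In particular, $m\ge4000$.

#### A.3.1 The environment

Choose parameters as follows.

| Model | $p$ | $s$ | $K$ | $\Lambda$ |
|---|---|---|---|---|
| Point | $1$ | $1$ | $20n$ | $n+Qm$ |
| Scheduled | $1/(400Q)$ | $\sqrt p$ | $0$ | $nps$ |
| Triggered | $1/(400Q)$ | $1$ | $0$ | $nps$ |

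Set

$$\sigma=\frac1{4\sqrt m},\qquad r=\sqrt{\frac m{40\sigma^2\Lambda}},\qquad\Delta=\frac{r\sigma m}{8b}.$$

The condition on $n$ gives $np\ge80$ and $\Lambda\ge m^3$, so $r\sqrt m\le1$.

Write vectors as $x=(x^0,x')\in\mathbb R\times\mathbb R^m$. Let $z_r=(1/2,\theta)$ with $\theta\sim\mathcal N(0,\sigma^2I)$, and let the noise be i.i.d. standard Gaussian. Define

$$\Sigma_k=\Big(\sigma^{-2}I+\sum_{i<k}x_i'x_i'^\top\Big)^{-1},\qquad\bar\theta_k=\Sigma_k\sum_{i<k}x_i'\big(y_i-x_i^0/2\big),\qquad e_k=\theta-\bar\theta_k,$$

$$v(e)=\Big(-2\Delta,\ \frac{r\,e}{\sigma b}\,\mathbb 1\{\|e\|^2\le2m\sigma^2\}\Big).$$

In episode $k$, draw $g_{k,1},\dots,g_{k,K}$ independently from $\mathcal N(0,\Sigma_k)$ and set

$$X_k=\{0\}\ \cup\ \{(-2\Delta,u):\|u\|\le r\}\ \cup\ \{v(g_{k,i}):i\le K\}.$$

We call the second set the *shield*, the vectors $v(g_{k,i})$ *decoys*, and $v(e_k)$ the *spike*.

Independently *mark* the episode with probability $p$. Let $\Psi_k=X_k\cup\{v(e_k)\}$ if it is marked, and $\Psi_k=sX_k$ otherwise. Ties in $X_k$ are broken by a fixed rule that puts decoys last, and $sX_k$ uses the scaled rule. The spike is returned, by $\psi_k$ or by a point search, only if it is strictly better than all of $X_k$.

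All these vectors lie in $\mathbb B^d$, so Assumption 1 holds whenever $\|\theta\|\le2\sigma\sqrt m=1/2$.

Up to a factor $\gamma$ in the returns, this environment is a deterministic MDP with $H=2$. Initial states have zero features, and action $x\in\Psi_k$ leads to a state with feature $x$. Per-step features and rewards then carry no more information than $(x_k,y_k)$. The bound therefore also covers learners, such as ESOR-BFM, that regress on them.

#### A.3.2 The spike remains hidden

Call episode $k$ *regular* if $\|e_k\|^2\le2m\sigma^2$ and $\langle e_k,\theta\rangle\ge\operatorname{tr}\Sigma_k-m\sigma^2/4$.

**Lemma 3.** *For every learner with budget $Q$, with probability at least $1/2$ we have $\|\theta\|\le1/2$ and the following:*

*(i) Every nonzero $x_k$ satisfies $\langle x_k,z_r\rangle\le-s\Delta/2$.*

*(ii) If at most $np/s$ of the $x_k$ are nonzero, then $\sum_k\|x_k'\|^2\le m/\sigma^2$.*

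*(iii) At least $np/4$ episodes are marked and regular.*

#### A.3.3 Cumulative regret

*Proof of Theorem 2(b).* Work on the event of Lemma 3. If more than $np/s$ of the $x_k$ are nonzero, then (i) and $0\in\Psi_k$ give regret at least $np\Delta/2$.

Otherwise, (ii) gives $\operatorname{tr}\Sigma_k\ge m^2/\operatorname{tr}\Sigma_k^{-1}\ge m\sigma^2/2$ for all $k$. In a marked regular episode, the spike then has mean return at least

$$-\Delta+\frac r{\sigma b}\cdot\frac{m\sigma^2}4=\Delta.$$

The learner's mean return is at most zero by (i), so (iii) gives regret at least $np\Delta/4$.

The regret of every episode is nonnegative. Averaging over $\theta$ therefore shows that, for some $\theta$ with $\|\theta\|\le1/2$,

$$R_n\ge\frac{np\Delta}8\ge\frac{c\,m^{3/2}\,np}{b\sqrt\Lambda}.$$

In the three models, $np/\sqrt\Lambda$ equals $n/\sqrt{n+Qm}$, $\sqrt n\,p^{1/4}$ and $\sqrt{np}$, respectively. Since $b\le C\sqrt L$, the claim follows. ∎

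### A.4 Proofs of Technical Lemmas

#### A.4.1 Proof of Lemma 1

Drop the index $k$ and change coordinates so that $V=I$. The centers have diameter at most $D$, and $D\le\kappa_J<2D$. Let $G_j^2=\mathbb E_{P_j}\|\nabla h\|^2$, so that $W=\sum_jp_jG_j^2$. Since $p_j\ge\frac34\,4^{-j}$,

$$G_j\le2\kappa_j\sqrt W/\rho. \tag{3}$$

Below, $\xi$ and $\xi'$ are independent standard Gaussian vectors.

**Mean and variance at each scale.** By Jensen and the subgradient inequality, with $\theta\sim\mu$,

$$\mathbb E_{P_j}h-\bar h\le\mathbb E[h(\theta+\kappa_j\xi)-h(\theta)]\le\kappa_j\mathbb E\langle\nabla h(\theta+\kappa_j\xi),\xi\rangle\le\kappa_j\sqrt d\,G_j. \tag{4}$$

The function $f(\theta)=\mathbb E_\xi h(\theta+\kappa_j\xi)$ is convex. For independent $\theta,\theta'\sim\mu$,

$$\operatorname{Var}_\mu f=\mathbb E\big(f(\theta)-f(\theta')\big)_+^2\le D^2\,\mathbb E\|\nabla f(\theta)\|^2\le D^2G_j^2.$$

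Lemma 5 and the law of total variance give

$$\operatorname{Var}_{P_j}h\le(\kappa_j^2+D^2)G_j^2\le9D^2G_j^2. \tag{5}$$

**Choice of a scale.** Now draw $\theta\sim\nu$, and let $R_j=dP_j^\nu/dP_j$. Let $T$ be the first $j<J$ for which

$$R_j(\theta+\kappa_j\xi)\le4\quad\text{and}\quad R_j(\theta-\kappa_j\xi)\le4,$$

and let $T=J$ if there is none. On $\{R_j>4\}$ we have $R_j\le4(\sqrt{R_j}-1)^2$. Hence, for $j<J$,

$$\mathbb P(T>j)\le2P_j^\nu(R_j>4)\le8\delta_j^2. \tag{6}$$

Set $Z=\theta+\kappa_T\xi$ if $T<J$, and $Z=\theta+\kappa_J\xi'$ otherwise. Since $T$ is unchanged by $\xi\mapsto-\xi$, we have $\mathbb E[Z\mid\theta]=\theta$.

Let $w_j$ be the density of $\mathbb P(Z\in\cdot\,,T=j)$ with respect to $P_j$, and let $m_j=\mathbb P(T=j)$. Jensen gives

$$\mathbb E_\nu h-\bar h\le\sum_{j=0}^J\int(h-\bar h)\,w_j\,dP_j. \tag{7}$$

**Scales $j\ge1$.** We claim that $\int w_j^2\,dP_j\le4m_j$. For $j<J$, this follows from $w_j\le\min\{R_j,4\}$.

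For $j=J$, the law of $Z$ given $T=J$ and the law $P_J$ are both mixtures of $\mathcal N(\theta,\kappa_J^2I)$ over the centers. For two such components, the likelihood ratio has second moment $\exp(\|\theta-\theta'\|^2/\kappa_J^2)\le e$. Joint convexity of $(x,y)\mapsto x^2/y$ gives $\int w_J^2\,dP_J\le e\,m_J^2$, which proves the claim.

By (6), $m_j\le8\delta_{j-1}^2$, and so $\|w_j\|_{L^2(P_j)}\le6\delta_{j-1}$. Centering $h$ under $P_j$ and applying (4), (5) and Cauchy–Schwarz gives

$$\int(h-\bar h)\,w_j\,dP_j\le\big(8\kappa_j\sqrt d\,\delta_{j-1}^2+18D\delta_{j-1}\big)G_j. \tag{8}$$

**Scale $0$.** Let $\bar R=\min\{R_0,4\}$. Then $|\bar R-1|\le3|\sqrt{R_0}-1|$. Also, $0\le\bar R-w_0\le4$ and $\int(\bar R-w_0)\,dP_0\le1-m_0\le8\delta_0^2$. Therefore

$$\|w_0-1\|_{L^2(P_0)}\le(3+\sqrt{32})\,\delta_0\le9\delta_0.$$

Since $h-\bar h$ has mean zero under $P_0$, (5) bounds the term $j=0$ of (7) by $27D\delta_0G_0$.

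Combining this with (3), (8) and $\kappa_j=2\kappa_{j-1}$, we obtain

$$\mathbb E_\nu h-\bar h\le\frac{\sqrt W}\rho\Big(54D\kappa_0\delta_0+72D\sum_{j<J}\kappa_j\delta_j+64\sqrt d\sum_{j<J}\kappa_j^2\delta_j^2\Big).$$

Finally, $\sum_{j<J}\kappa_j\delta_j\le\sqrt J\,A(\nu)$. ∎

#### A.4.2 Proof of Lemma 2

Add $\sum_{i<k}\varepsilon_i^2/4$ to $F_k$, which does not change $\mu_k$. With $u_i(\theta)=\langle x_i,\theta-z_r\rangle$, the squared-error term in (2) becomes $u_i\varepsilon_i/2-u_i^2/4$.

**Curvature.** Define

$$\mathcal D(\nu)=\mathrm{KL}(\nu\|\mu_k)+\sum_{j<J}\frac{\kappa_j^2}{4J}\mathrm{KL}(P^\nu_{k,j}\|P_{k,j}).$$

The maximizer $\mu_k$ has full support on $\Theta_k$, because entropy has infinite inward slope at the boundary and the other terms are finite and concave. We have the identities

$$\mathrm{Ent}(\nu)=-\mathbb E_\nu\log\mu_k-\mathrm{KL}(\nu\|\mu_k),$$

$$I_{k,j}(\nu)=\mathbb E_{\theta\sim\nu}\mathrm{KL}\big(\mathcal N(\theta,\kappa_j^2V_k^{-1})\,\|\,P_{k,j}\big)-\mathrm{KL}(P^\nu_{k,j}\|P_{k,j}).$$

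They show that $F_k+\mathcal D$ is affine in $\nu$. By data processing, $\mathcal D$ is at most a fixed multiple of $\mathrm{KL}(\cdot\|\mu_k)$, so $\mathcal D(\mu_k+t(\nu-\mu_k))=O(t^2)$ as $t\to0$. Thus $\mu_k$ also maximizes $F_k+\mathcal D$. Since $\delta_j^2\le\mathrm{KL}(P^\nu_{k,j}\|P_{k,j})$,

$$F_k(\nu)\le F_k(\mu_k)-\mathrm{KL}(\nu\|\mu_k)-\frac{A_k(\nu)^2}{4J}. \tag{9}$$

**Growth of the Gram matrix.** Given $\theta\sim\nu$, independently draw $Y\sim\mathcal N(\theta,\kappa_j^2V_k^{-1})$ and $U\sim\mathcal N(\langle x_k,\theta\rangle,\kappa_j^2)$. Then $V_{k+1}^{-1}(V_kY+x_kU)$ has law $\mathcal N(\theta,\kappa_j^2V_{k+1}^{-1})$. Data processing and conditional independence give

$$I_{k+1,j}(\nu)\le I(\theta;Y)+I(\theta;U)\le I_{k,j}(\nu)+\frac{\mathbb E_\nu u_k^2}{2\kappa_j^2}.$$

The last step bounds $I(\theta;U)$ by the mean divergence from $\mathcal N(\langle x_k,z_r\rangle,\kappa_j^2)$. The information terms in (2) therefore grow by at most $\mathbb E_\nu u_k^2/8$ in total. With (9), this gives

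$$\begin{aligned}F_{k+1}(\nu)-F_k(\mu_k)\le{}&\Big[\mathbb E_\nu\big(u_k\varepsilon_k/2-u_k^2/8\big)-\mathrm{KL}(\nu\|\mu_k)\Big]\\&+B_k\Big[\frac\eta{q_k}\mathbb E_\nu h_k-\frac{A_k(\nu)^2}{4J}\Big].\end{aligned}$$

The first bracket is at most $\log\mathbb E_{\mu_k}\exp(u_k\varepsilon_k/2-u_k^2/8)$, by the variational formula for KL. This has nonpositive conditional mean, by Jensen and (A2). The second bracket is at most $\eta(\bar h_k+S_k)/q_k$, and $\mathbb E_kB_k=q_k$. Both bounds are uniform over distributions $\nu$ on $\Theta_k$, so

$$\mathbb E_k\Big[\max_\nu F_{k+1}(\nu)-F_k(\mu_k)\Big]\le\eta(\bar h_k+S_k). \tag{10}$$

**Telescoping.** Let $\nu^\circ$ be the point mass at $\theta^\circ$. The sets $\Theta_k$ decrease and $\theta^\circ\in\Theta_\tau$, so summing (10) gives

$$\mathbb E F_{\tau+1}(\nu^\circ)\le F_1(\mu_1)+\eta\,\mathbb E\sum_{k\le\tau}(\bar h_k+S_k).$$

Since $I_{1,j}\le1/(2\kappa_j^2)$, we have $F_1(\mu_1)\le dL+1/8$. A point mass has zero entropy and zero mutual information. Also, $|u_k(\theta^\circ)|\le1/n$ and $h_k(\theta^\circ)\ge h_k(z_r)-1/n$. Hence

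$$\mathbb E F_{\tau+1}(\nu^\circ)\ge\eta\,\mathbb E\sum_{k\le\tau}h_k(z_r)-\eta-\frac1{4n}.$$

Rearranging proves the lemma. ∎

#### A.4.3 Proof of Lemma 3

Define a *reference run* that uses the same underlying randomness as the real run, with two changes. The spike is deleted, and every full search is answered as if its episode were unmarked. Extend the learner arbitrarily to histories that cannot occur in a real run.

Let $\mathcal F_k$ be generated by the learner's random seed and by the marks, decoys and observations of the reference run before episode $k$. This run depends on $\theta$ only through the returns. Therefore, given $\mathcal F_k$,

$$e_k\sim\mathcal N(0,\Sigma_k),\qquad\Sigma_k\preceq\sigma^2I,$$

and $e_k$, the current decoys and the current mark are independent. The choice $z_k$ is $\mathcal F_k$-measurable, except that after a point search it may also depend on the current decoys.

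We bound the probabilities of six events. Events (c)–(f) refer to the reference run.

**(a) $\|\theta\|>1/2$.** By Chebyshev's inequality, this has probability at most $2/(9m)\le1/20$.

**(b) $\|\theta\|\le1/2$ and the real run makes more than $20Q$ searches.** By the budget and Markov's inequality, this has probability at most $1/20$.

**(c) A search exposes the spike.** For full searches, this means that one of the first $\lfloor20Q\rfloor$ searches concerns a marked episode. A scheduled search is chosen independently of the current mark. In the triggered model, $s=1$ makes all the learner's observations independent of the marks. In either case, the probability is at most $20Qp=1/20$.

For point searches, it means that some submitted score is strictly larger at $v(e_k)$ than on all of $X_k$. The score is $\mathcal F_k$-measurable, and the spike and decoys are conditionally i.i.d. The probability is thus at most $n/(K+1)\le1/20$.

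**(d) Some Gaussian projection is large.** This means that, for some $k$ and $i$, one of the following holds:

- $\langle e_k,z_k'\rangle>\sigma b\|z_k'\|$;
- $\langle g_{k,i},\theta\rangle>\sigma b\|\theta\|$;
- episode $k$ has no search and $\langle g_{k,i},z_k'\rangle>\sigma b\|z_k'\|$.

In each case, the first vector is conditionally $\mathcal N(0,\Sigma_k)$ given $\mathcal F_k$ and the second. The probability is at most $n(1+2K)e^{-b^2/2}\le1/20$.

**(e) In a full-search model, the first $\lfloor np/s\rfloor$ nonzero plays have $\sum\|x_k'\|^2>40r^2\Lambda$.** Whether $x_k\ne0$ is $\mathcal F_k$-measurable. Each such play has conditional mean $\|x_k'\|^2$ at most $r^2(p+s^2)\le2r^2s^2$. The sum therefore has mean at most $2r^2\Lambda$, and the probability is at most $1/20$.

**(f) Fewer than $np/4$ episodes are marked and regular.** Given $\mathcal F_k$, the variable $\|e_k\|^2$ has mean $\operatorname{tr}\Sigma_k\le m\sigma^2$ and variance at most $2m\sigma^4$. The variable $\langle e_k,\theta\rangle=\|e_k\|^2+\langle e_k,\bar\theta_k\rangle$ has the same mean and variance at most $2m\sigma^4+\sigma^2\|\bar\theta_k\|^2$. Since $\mathbb E\|\bar\theta_k\|^2\le m\sigma^2$, Chebyshev's inequality shows that an episode is irregular with probability at most $2/m+48/m$. This is independent of its mark.

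By Markov's inequality, more than $np/4$ episodes are marked and irregular with probability at most $200/m$. Fewer than $np/2$ are marked with probability at most $4/(np)$. Thus (f) has probability at most $2/20$.

With probability at least $13/20$, none of (a)–(f) occurs. The two runs then coincide. Indeed, their first difference cannot be a search answer, by (b) and (c). Nor can it be a play of the spike, which would have to beat the shield, contrary to (d).

By (a), (d) and $\sqrt m\ge32b$, every shield vector and decoy has mean return at most

$$-\Delta+r\|\theta\|\le-\Delta+2r\sigma\sqrt m\le-\Delta/2.$$

Each nonzero play is such a vector multiplied by $1$ or $s$, which proves (i).

For full searches, (ii) follows from (e) and $40r^2\Lambda=m/\sigma^2$. For point searches, (d) and the tie-breaking rule allow a decoy to be played only in a searched episode. Each decoy has $\|x'\|^2\le mr^2$, so

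$$\sum_k\|x_k'\|^2\le r^2(n+20Qm)\le m/\sigma^2.$$

Finally, (iii) follows from (f). ∎

### A.5 Auxiliary Lemmas

**Lemma 4** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemmas 10–11). *Under Assumption 1, $\sum_{k\le n}\|x_k\|^2_{V_k^{-1}}\le2d\log(1+n/d)\le2dL$. Moreover, with probability at least $1-1/n$, for all $k\le n$,*

$$\|z_r-\hat z_k\|_{V_k}\le1+\sqrt{d\log(1+n/d)+2\log n}\le\beta-1.$$

**Lemma 5** (Gaussian Poincaré inequality; Boucheron et al., 2013, Section 3.7). *If $f$ is Lipschitz and $Z\sim\mathcal N(\theta,\kappa^2V^{-1})$, then $\operatorname{Var}f(Z)\le\kappa^2\,\mathbb E\|\nabla f(Z)\|^2_{V^{-1}}$.*

**Lemma 6** (Lattimore & Szepesvári, 2020, Theorem 24.2). *Let $n\ge d^2$. In the linear bandit with action set $\mathbb B^d$ and standard Gaussian noise, every learner has regret at least $cd\sqrt n$ for some parameter in $\mathbb B^d$.*
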